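# The limit states of an on-line learning model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mendelson's 0-temperature on-line learning process, with decreasing learning steps and a teacher who may err, and ask which states can be its limit when only the global error is prescribed. The answer is governed by the trace of the Hessian rather than by its smallest eigenvalue. A critical point with a negative Laplacian is avoided for every 0-1 error function, while every saddle point with a positive Laplacian is the limit, with positive probability, for a suitable family of Perceptrons. We also prove almost sure convergence to a critical point under a sharp logarithmic continuity condition, and show that saddle points can be excluded by varying the shape of the learning step.

**Key Words:** On-line learning, Markov processes, Saddle points, Stabilization by noise, Time reversal

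# 1 Introduction

An on-line learner sees one question at a time. Its performance is described by an error function $\mathcal E(x,v)$, which in this paper is 1 if the student $x$ answers the input $v$ incorrectly and 0 otherwise. The purpose of learning is to reduce the global error $E(x)=\int\mathcal E(x,v)\,d\nu(v)$, a quantity which the student never observes.

In the on-line Gibbs algorithm of Kim and Sompolinsky (1996, 1998), taken at temperature 0, a student who errs moves to the closest state which answers correctly, if there is one nearby. Mendelson (2001) proposed a variant in which the new state is drawn at random among the correct states within distance $\lambda_n$. He proved that when $\lambda_n$ decreases suitably, this process converges in probability to the minimum of $E$, even if the teacher is wrong with probability $p<1/2$. His theorem requires that $E$ has a single critical point, and that the sets of correctly answered inputs are nested intervals. He left open whether the second requirement can be removed.

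Once the sets are not nested, the global error no longer determines the process. This suggests the question studied here: *given $E$, which states are limits of the process for some 0-1 error function whose average is $E$?*

The theory of stochastic gradient methods suggests that the answer is the local minima. Saddle points whose Hessian has a negative eigenvalue are avoided under a variety of hypotheses; see Pemantle (1990), Brandière and Duflo (1996), and, for noise which may degenerate, Qiu, Ma, Milzarek and Zhang (2026). For this process the answer is different. Apart from a borderline case, the possible limits are the critical points at which the *Laplacian* of $E$ is positive. Thus $x_1^2-x_2^2$ is a harmless saddle for every error function, while $1.01x_1^2-x_2^2$ can capture the student forever. The latter happens even when the teacher never errs and both the teacher and the students are halfspaces.

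We also show that a limit exists. Under a boundary condition, the orbits converge almost surely whenever two students at distance $r$ disagree with probability $o(1/\log(1/r))$. No nesting is needed, and $o$ cannot be replaced by $O$.

Section 2 contains the model, the results and two examples. In Section 3 we construct the Perceptrons which are trapped at a saddle, and in Section 4 we prove the other results. Section 5 compares them with earlier work and gives the counterexample for the continuity condition. Some open points are listed in Section 6.

We use the following notation. The state space $X\subset\mathbb R^d$ is compact with nonempty interior, $\mu$ is the normalized Lebesgue measure on $X$, and $B_\lambda(x)=\{y\in X:\|y-x\|\le\lambda\}$. The inputs form a probability space $(V,\nu)$, and $\mathcal E$ is jointly measurable. The Hessian of $E$ is $H(x)$, and $\Delta E=\operatorname{tr}H$. The letters $c,C$ denote positive constants which may change from line to line, but do not depend on the time or the state.

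# 2 The model and some examples

Let $C_x=\{v:\mathcal E(x,v)=0\}$, so that $E(x)=1-\nu(C_x)$. The probability that the students $x$ and $y$ disagree is $D(x,y)=\nu(C_x\triangle C_y)$. Fix $0\le p<1/2$, and put $\theta=1-2p$ and

$$a(x)=(1-p)\nu(C_x)+p(1-\nu(C_x)),\qquad q(x,y)=(1-p)\nu(C_y\setminus C_x)+p\,\nu(C_x\setminus C_y).$$

The 0-temperature process of Mendelson (2001, Section 3) starts from $X_1$ distributed according to $\mu$, and has the transition operators

$$P_n(x,dy)=\frac{a(x)\delta_x(dy)+q(x,y)\chi_{B_{\lambda_n}(x)}(y)\,\mu(dy)}{c_n(x)},\qquad c_n(x)=a(x)+\int_{B_{\lambda_n}(x)}q(x,y)\,d\mu(y).\tag{2.1}$$

We denote its law by $\mathcal P$. Since $\nu(C_y\setminus C_x)-\nu(C_x\setminus C_y)=E(x)-E(y)$,

$$q(x,y)=\tfrac12D(x,y)-\tfrac\theta2\big(E(y)-E(x)\big).\tag{2.2}$$

Thus the global error fixes the antisymmetric part of $q$, while the symmetric part depends on the error function.

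Set $\gamma_n=\lambda_n^{d+2}$ and $t_n=\sum_{k<n}\gamma_k$. The following is assumed throughout.

**Assumption 2.1** *The function $D$ is continuous in each variable, and $\inf_x\nu(C_x)>0$. The function $E$ extends to a $C^2$ function on a neighborhood of $X$. The sequence $(\lambda_n)$ is nonincreasing, $\lambda_n\to0$ and $t_n\to\infty$.*

The first sentence is Mendelson's standing assumption. It implies that $a$ and $c_n$ lie between two positive constants. By the triangle inequality $D$ is jointly continuous, and hence

$$\omega(r)=r+\sup_{\|x-y\|\le r}D(x,y)$$

tends to 0 with $r$. A *power schedule* is a sequence $\lambda_n=\lambda_1n^{-\alpha}$ with $0<\alpha<1/(d+2)$.

Our main result describes the possible limits.

**Theorem 2.1** *Let $z$ be an interior point of $X$.*

*a. If $\mathcal P\{X_n\to z\}>0$, then $\nabla E(z)=0$ and $\Delta E$ takes positive values in every neighborhood of $z$. In particular, $\Delta E(z)\ge0$.*

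*b. Conversely, let $E$ be any $C^2$ function with $0\le E<1$ on $X$, such that $E(z)>0$, $\nabla E(z)=0$ and $\Delta E(z)>0$. Let $0<\beta<1$. There is a 0-1 error function with global error $E$ for which $\mathcal P\{X_n\to z\}>0$, for every $p<1/2$ and every power schedule. Its teacher and students are halfspaces, and the weights of the student are $C^{1,\beta}$ functions of $x$.*

The condition $E(z)>0$ is automatic at a saddle point.

To prove that a limit exists, we have to rule out minima on the boundary of $X$, which need not be critical points. We do so by taking $X$ to be a sublevel set.

**Assumption 2.2** *The function $E$ has finitely many critical points in $X$, none of them on the boundary, and $E(y)\ge\max_XE$ for all $y\notin X$ sufficiently close to $X$.*

**Theorem 2.2** *If Assumption 2.2 holds and $\omega(\lambda_n)\log n\to0$, then $(X_n)$ converges almost surely to a critical point $z$ with $\Delta E(z)\ge0$.*

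If $(\lambda_n)\in\ell_s$ for some $s<\infty$, then $\lambda_n\le Cn^{-1/s}$ by monotonicity. For all such schedules, the condition on $\omega$ follows from

$$\lim_{r\to0}\omega(r)\log(1/r)=0.\tag{2.3}$$

The Laplacian appears because the learning steps are round, and this points to a remedy. Let $\Sigma_1,\dots,\Sigma_J$ be positive definite matrices. The *cyclic process* is obtained from 2.1 by replacing the ball, for $2^j\le n<2^{j+1}$, with

$$\{y\in X:\langle\Sigma_i^{-1}(y-x),y-x\rangle\le\lambda_n^2\},\qquad i\equiv j\pmod J.$$

**Theorem 2.3** *For every $\varepsilon>0$ there are $\Sigma_1,\dots,\Sigma_J$, depending only on $d$ and $\varepsilon$, with the following property. Under Assumption 2.2 and condition 2.3, the cyclic process with any power schedule converges almost surely to a critical point $z$ at which all the eigenvalues of $H(z)$ are at least $-\varepsilon\|H(z)\|$.*

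In particular, if the critical points of $E$ are nondegenerate and $\varepsilon$ is small enough, the limit is a local minimum.

## 2.1 Example

Suppose that the inputs have a bounded density on a bounded subset of a Euclidean space. Let the answer of the student be a fixed Boolean function of finitely many Perceptrons, whose unit normals and thresholds are Hölder functions of $x$. Two students at distance $r$ disagree only on finitely many slabs, whose widths are bounded by a power of $r$. Hence 2.3 holds for any teacher, realizable or not. The other hypotheses of Theorem 2.2 concern only $E$ and the schedule.

## 2.2 Example

For $b>0$ let

$$E(x)=\tfrac1{10}\big(bx_1^2+(x_2^2-1)^2\big),\qquad X=\{E\le1/2\}\subset\mathbb R^2,$$

and take a power schedule. The critical points are the two correct states $(0,\pm1)$ and a saddle at the origin, where $\Delta E=(b-2)/5$.

If $b<2$, the student converges almost surely to a correct state for every error function which satisfies 2.3. If $b>2$, there is a family of Perceptrons for which, with positive probability, the error tends to $1/10$. The two landscapes differ only by a rescaling of $x_1$.

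# 3 An example of a process trapped at a saddle point

In this section we prove Theorem 2.1.b. We surround $z$ by thin spherical layers in which the students alternately disagree much and little. The orbit moves quickly along the layers of the first kind, and slowly across those of the second kind. It therefore responds only to the average of the radial drift over a sphere, and this average points inward when $\Delta E(z)>0$.

We may assume that $z=0$. Put $r=\|x\|$ and

$$\bar H=\Delta E(0)/d>0,\qquad Y(x)=\langle H(0)x,x\rangle/r^2-\bar H.$$

Then $Y$ is a spherical harmonic of degree 2. Fix $0<\varepsilon\le(1-\beta)/30$ and define the following functions of $r$:

$$\eta=r^\varepsilon,\qquad\tau=\eta^{-4},\qquad\rho=\sin^2\tau+\eta^2\cos^2\tau,\qquad\sigma=\frac r{\eta^{20}\rho},\qquad l=r\eta^7.$$

All the estimates in this section refer to small $r>0$.

We have $\eta^2\le\rho\le1$, so $r\eta^{-20}\le\sigma\le r\eta^{-22}$. Also, $|\rho^{(j)}|\le C(r\eta^4)^{-j}\le C\rho\,(r\eta^6)^{-j}$ for $j\ge1$. Consequently, if $f$ is the product of a power of $r$ and $\rho^{\pm1}$, then

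$$\|\nabla^jf\|\le Cf\,(r\eta^6)^{-j}\le Cf\,l^{-j},\qquad 1\le j\le3.\tag{3.1}$$

The first Lemma provides the weights of the students.

**Lemma 3.1** *There is a $C^{1,\beta}$ map $G$ from a neighborhood of 0 to $\mathbb R^{2d+2}$, smooth away from 0, such that $G(0)=0$ and*

$$\|G'(x)h\|=\sigma\|h\|\quad(h\in\mathbb R^d),\qquad\|\nabla^jG\|\le C\sigma l^{1-j}\quad(0\le j\le3).$$

**Proof:** Identify $\mathbb R^{2d+2}$ with $\mathbb C^{d+1}$, and let $A=\sigma l$. Set

$$G=A\,(e^{i\Theta_0},\dots,e^{i\Theta_d}),$$

where $\Theta_k=x_k/l$ for $1\le k\le d$, and $\Theta_0$ is a function of $r$ with

$$\Theta_0'=l^{-1}\sqrt{1-49\varepsilon^2-(d+1)(lA'/A)^2}.$$

By 3.1, $lA'/A=O(\eta)$, so the expression under the root is bounded away from 0. Since $(\Theta_1,\dots,\Theta_d)=r^{-7\varepsilon}x/r$,

$$\sum_{k=1}^d(d\Theta_k)^2=l^{-2}\big(\|dx\|^2-(1-49\varepsilon^2)(dr)^2\big).$$

Therefore

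$$\|dG\|^2=(d+1)(A')^2(dr)^2+A^2\sum_{k=0}^d(d\Theta_k)^2=\sigma^2\|dx\|^2.$$

The bounds on the derivatives follow from 3.1 and from $\|\nabla^j\Theta_k\|\le Cl^{-j}$ for $1\le j\le3$. In particular $\|G\|\le Cr^{2-15\varepsilon}$, $\|\nabla G\|\le Cr^{1-22\varepsilon}$ and $\|\nabla^2G\|\le Cr^{-29\varepsilon}$. Hence $G$ extends to 0 as a $C^{1,1-29\varepsilon}$ map. ■

We now define the error function. Choose $u_0$ with $\max_XE<u_0<1$. Multiply $G$ by a smooth cut-off function which equals 1 near 0, and whose support is so small that $\|G\|\le\min(E,u_0-E)$ on $X$. Let the input $v=(u,w)$ be uniformly distributed on the product of $[u_0-1,u_0]$ and the unit ball of $\mathbb R^{2d+2}$. The teacher and the student $x$ are the halfspaces

$$\{u>0\}\qquad\text{and}\qquad\{u>E(x)+\langle G(x),w\rangle\}.$$

Since $w$ has mean 0, the global error is $E$. Moreover,

$$D(x,y)=\mathbb E_w\big|E(y)-E(x)+\langle G(y)-G(x),w\rangle\big|.\tag{3.2}$$

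Thus $\omega(r)=O(r)$ and Assumption 2.1 holds. Neither $p$ nor the schedule enters the construction.

Next, we build a Lyapunov function. Let $\mathcal Af=\operatorname{div}(\sigma\nabla f)$.

**Lemma 3.2** *For every $K\ge1$ there are continuous functions $\Phi\ge0$ and $\Psi$ near 0, smooth away from 0, such that:*

1. *$\Phi=\frac{r^K}{2K}(1+o(1))$ and $|\Psi|\le Cr^{K+1}\eta^{21}$.*
2. *$\|\nabla^j\Phi\|\le Cr^{K-1}l^{1-j}$ and $\|\nabla^j\Psi\|\le Cr^K\eta^{21}l^{1-j}$ for $1\le j\le3$.*
3. *$|\mathcal A\Phi|\le Cr^{K-1}\eta^{-20}$ and $\mathcal A\Psi-\langle\nabla E,\nabla\Phi\rangle=-\frac12\bar Hr^K+o(r^K)$.*

**Proof:** Put $f_1=\cos2\tau$ and $f_2=\eta/\rho-1$. We first show that for every $k>0$,

$$\int_0^rt^{k-1}f_i(t)\,dt=O(r^k\eta^4),\qquad i=1,2.\tag{3.3}$$

Regard $\eta$ and $\tau$ for a moment as independent variables. Then $f_i=\partial F_i/\partial\tau$, where $F_1=\frac12\sin2\tau$ and $F_2$ is the $\pi$-periodic function equal to $\arctan(\eta^{-1}\tan\tau)-\tau$ for $|\tau|<\pi/2$. Both $F_i$ and $\eta\,\partial F_i/\partial\eta$ are bounded. Hence, as functions of $r$,

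$$f_i=\frac1{\tau'}\Big(\frac{dF_i}{dr}+O(1/r)\Big),\qquad\frac1{\tau'}=-\frac{r\eta^4}{4\varepsilon},$$

and 3.3 follows by integration by parts.

Since $\rho=\frac12(1-f_1)+O(\eta^2)$, we obtain

$$I_k(r):=\int_0^rt^{k-1}\rho(t)\,dt=\frac{r^k}{2k}\big(1+O(\eta^2)\big),\qquad\sigma I_k'=r^k\eta^{-20}.$$

For a radial function $g$,

$$\mathcal Ag=(\sigma g')'+\frac{d-1}r\sigma g',\qquad\mathcal A(gY)=\Big(\mathcal Ag-\frac{2d\,\sigma g}{r^2}\Big)Y.\tag{3.4}$$

Take $\Phi=I_K$. The bounds on $\Phi$, its derivatives and $\mathcal A\Phi$ follow from these formulas and 3.1. As $\nabla E=H(0)x+o(r)$,

$$\langle\nabla E,\nabla\Phi\rangle=\tfrac12r^K(1-f_1)(\bar H+Y)+o(r^K).\tag{3.5}$$

The function $\Psi$ has to cancel everything here except $\frac12\bar Hr^K$. Let $K'=K+1+21\varepsilon$. Then $\sigma I_{K'}'=r^{K+1}\eta$. By 3.4, and since $\eta/\rho\le1/\eta$,

$$\mathcal A(I_{K'}Y)=-\frac d{K'}\,r^K(1+f_2)Y+O(r^K\eta).$$

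Define

$$J_i(r)=\int_0^rt^Kf_i(t)\,dt,\qquad S_i(r)=\int_0^r\frac{J_i(t)}{\sigma(t)}\,dt.$$

By 3.3, $J_i=O(r^{K+1}\eta^4)$, and thus $S_i=O(r^{K+1}\eta^{24})$. Using 3.4 again,

$$\mathcal AS_i=r^Kf_i+O(r^K\eta^4),\qquad\mathcal A(S_iY)=r^Kf_iY+O(r^K\eta^2).$$

Set

$$\Psi=-\tfrac12\Big(\frac{K'}dI_{K'}Y+S_2Y+S_1(\bar H+Y)\Big).$$

Then $\mathcal A\Psi=\frac12r^K\big(Y-f_1(\bar H+Y)\big)+O(r^K\eta)$. Together with 3.5, this proves the third claim. The bound on $|\Psi|$ follows from those on $I_{K'}$ and $S_i$.

Finally, $|f_i|\le1/\eta$ and $|f_i'|\le C/(\eta l)$. Hence $|J_i^{(j)}|\le Cr^{K+1}\eta^4l^{-j}$ for $j\le2$. By 3.1, for $1\le j\le3$,

$$|S_i^{(j)}|\le Cr^K\eta^{24}l^{1-j},\qquad|I_{K'}^{(j)}|\le Cr^K\eta^{21}l^{1-j}.$$

Since $\|\nabla^jY\|\le Cr^{-j}$, the second claim follows. ■

At time $n$, the layers which hold the orbit are those between the radii

$$r_n=\lambda_n^{1/(1+61\varepsilon/3)}\qquad\text{and}\qquad R_n=\lambda_n^{1/(1+62\varepsilon/3)}.$$

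Note that $\lambda_n=o(r_n)$, and that $r_n/R_n=\lambda_n^\zeta$ for some $\zeta>0$ which depends only on $\varepsilon$.

**Lemma 3.3** *There is a constant $\kappa>0$ such that, for all large $n$, the function $\phi_n=\Phi+\Psi/(\kappa\lambda_n)$ satisfies*

$$\frac{r^K}{4K}\le\phi_n(x)\le r^K\qquad\text{for }r\le2R_n,\tag{3.6}$$

$$\mathbb E\big(\phi_n(X_{n+1})\mid X_n=x\big)\le(1-c\gamma_n)\phi_n(x)+(2r_n)^K\qquad\text{for }r\le R_n.\tag{3.7}$$

**Proof:** Write $\lambda=\lambda_n$ and $\phi=\phi_n$. If $r\le2R_n$ then $r\eta^{21}/\lambda\le CR_n^{\varepsilon/3}$, which tends to 0. Hence 3.6 follows from Lemma 3.2, whatever the value of $\kappa$. If $r<r_n$ then $\|X_{n+1}\|\le2r_n$, and 3.7 follows from 3.6.

It remains to treat $r_n\le r\le R_n$, that is,

$$\eta^{2/3}\le\frac\lambda{r\eta^{20}}\le\eta^{1/3}.\tag{3.8}$$

Here $\lambda/l\le\eta^{13}$, so $r,\eta,l$ and $\sigma$ vary by bounded factors on $B_\lambda(x)$. By Lemma 3.2, $\|\nabla^j\phi\|\le Cr^{K-1}l^{1-j}$ on this ball, for $1\le j\le3$. We shall also use that $\sigma\lambda^2/l^2\le r\eta^4$.

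For $\|h\|\le\lambda$ write $\delta f=f(x+h)-f(x)$. Expanding $G$ about $x+h/2$ and applying Lemma 3.1 and 3.1,

$$\|\delta G\|=\big(\sigma+\tfrac12\langle\nabla\sigma,h\rangle\big)\|h\|+O(\sigma l^{-2}\|h\|^3).$$

In particular $\|\delta G\|\ge\sigma\|h\|/2$, while $|\delta E|\le Cr\|h\|$.

The coordinate $w_1$ has a bounded even density. Thus $t\mapsto\mathbb E|t+w_1|$ is even and has a bounded second derivative, so it equals $\kappa_1+O(t^2)$ with $\kappa_1=\mathbb E|w_1|$. By 3.2 and rotation invariance,

$$D(x,x+h)=\kappa_1\|\delta G\|+O\Big(\frac{(\delta E)^2}{\|\delta G\|}\Big)=\kappa_1\big(\sigma+\tfrac12\langle\nabla\sigma,h\rangle\big)\|h\|+O(r\eta^4\lambda).$$

Multiply this by

$$\delta\phi=\langle\nabla\phi,h\rangle+\tfrac12\langle\nabla^2\phi\,h,h\rangle+O(r^{K-1}l^{-2}\lambda^3)$$

and integrate over $\|h\|\le\lambda$. The terms which are odd in $h$ vanish, and we get

$$\int D(x,x+h)\,\delta\phi\,dh=\gamma_n\big(\kappa_2\lambda\,\mathcal A\phi+O(r^K\eta^4)\big).$$

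The first order expansions of $E$ and $\phi$ give

$$\int\delta E\,\delta\phi\,dh=\gamma_n\big(\kappa_3\langle\nabla E,\nabla\phi\rangle+O(r^K\lambda/l)\big).$$

The positive constants $\kappa_2,\kappa_3$ depend only on $d$. Choose $\kappa=\kappa_2/(\theta\kappa_3)$. By 2.2, the expected increment of $\phi$ is a positive constant times $\gamma_n/c_n(x)$ times

$$\kappa\lambda\,\mathcal A\Phi+\big(\mathcal A\Psi-\langle\nabla E,\nabla\Phi\rangle\big)-\frac{\langle\nabla E,\nabla\Psi\rangle}{\kappa\lambda}+O(r^K\eta^4).$$

By Lemma 3.2 and 3.8, the first and third terms are $O(r^K\eta^{1/3})$, and the second is $-\frac12\bar Hr^K+o(r^K)$. For large $n$ the expected increment is therefore at most $-c\gamma_nr^K$, and 3.7 follows from 3.6. ■

**Proof of Theorem 2.1.b:** Let $\lambda_n=\lambda_1n^{-\alpha}$ be a power schedule, and choose $K\ge1$ with $\alpha\zeta K>1$. Put $Z_n=\phi_n(X_n)/R_n^K$.

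Since $\Phi\ge0$, we have $\lambda_{n+1}\phi_{n+1}\le\lambda_n\phi_n$. Both $\lambda_n/\lambda_{n+1}$ and $R_n/R_{n+1}$ are $1+O(1/n)$, while $n\gamma_n\to\infty$. Thus, for large $n$ and on the event $\{\|X_n\|\le R_n\}$, Lemma 3.3 gives

$$\mathbb E(Z_{n+1}\mid X_n)\le(1+C/n)\big((1-c\gamma_n)Z_n+2^K\lambda_n^{\zeta K}\big)\le Z_n+C\lambda_n^{\zeta K}.$$

Let $m$ be large, suppose that $\|X_m\|\le r_m$, and let $T$ be the first $n\ge m$ with $\|X_n\|>R_n$. If $T$ is finite then $\|X_T\|\le R_{T-1}+\lambda_{T-1}\le2R_T$. By 3.6, the stopped sequence is nonnegative, $Z_m\le\lambda_m^{\zeta K}$ and $Z_T\ge1/(4K)$. Optional stopping yields

$$\mathcal P\{T<\infty\mid X_m\}\le C\sum_{n\ge m}\lambda_n^{\zeta K}.\tag{3.9}$$

The right side tends to 0 as $m\to\infty$, and $X_n\to0$ on $\{T=\infty\}$. Finally, the event $\{\|X_m\|\le r_m\}$ has positive probability, since the orbit may start in this ball and stay in place until time $m$. ■

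# 4 Proofs of the remaining results

For a general error function, the mean step cannot be computed by Taylor's formula. The contribution of $D$ is only known to be $O(\omega(\lambda_n)\lambda_n^{d+1})$, which is never smaller in order than the gradient term. We eliminate it by comparing the process with its time reversal.

Let $q^*(x,y)=q(y,x)$, and define $c_n^*$ and $P_n^*$ by 2.1 with $q^*$ in place of $q$. By 2.2,

$$c_n^*-c_n=\theta L_n,\qquad\text{where}\quad L_n(x)=\int_{B_{\lambda_n}(x)}\big(E(y)-E(x)\big)\,d\mu(y).$$

For $m<N$ we consider two further laws of $(X_m,\dots,X_N)$. Under $\mathcal P_m$, the state $X_m$ has distribution $\mu$ and the orbit follows 2.1. Under $\mathcal P_N^*$, the state $X_N$ has distribution $\mu$, and $X_k$ is drawn from $P_k^*(X_{k+1},\cdot)$ for $k=N-1,\dots,m$.

**Lemma 4.1** *On events which depend on $X_m,\dots,X_N$, we have $\mathcal P\le Cm\,\mathcal P_m$ and*

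$$\frac{d\mathcal P_m}{d\mathcal P_N^*}\le C\exp\Big(\theta\sum_{k=m}^{N-1}\frac{L_k(X_k)}{c_k(X_k)}\Big).$$

**Proof:** Since $q/c_n\le C$, every Borel set $U$ satisfies $\mathcal P\{X_{n+1}\in U\}\le\mathcal P\{X_n\in U\}+C\mu(U)$. Hence the density of $X_m$ is at most $Cm$, and the first claim follows from the Markov property.

By definition, $\mu(dx)\,c_k(x)P_k(x,dy)=\mu(dy)\,c_k^*(y)P_k^*(y,dx)$. Applying this successively,

$$\frac{d\mathcal P_m}{d\mathcal P_N^*}=\prod_{k=m}^{N-1}\frac{c_k^*(X_{k+1})}{c_k(X_k)}=\frac{c_{N-1}^*(X_N)}{c_m^*(X_m)}\prod_{k=m+1}^{N-1}\frac{c_{k-1}^*(X_k)}{c_k^*(X_k)}\prod_{k=m}^{N-1}\Big(1+\frac{\theta L_k(X_k)}{c_k(X_k)}\Big).$$

The first factor on the right is bounded. So is the first product, because $0\le c_{k-1}^*-c_k^*\le C(\lambda_{k-1}^d-\lambda_k^d)$. In the last product we use $1+s\le e^s$. ■

For a Lipschitz function $\phi$ on $X$, define

$$\Gamma_k\phi(x)=\frac\theta{2c_k(x)}\int_{B_{\lambda_k}(x)}\big(E(y)-E(x)\big)\big(\phi(y)-\phi(x)\big)\,d\mu(y),$$

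$$W_{m,n}(\phi)=\phi(X_n)-\phi(X_m)+\sum_{k=m}^{n-1}\Gamma_k\phi(X_k).$$

Call a set $U$ *admissible* if it is a compact subset of the interior of $X$, or if $U=X$ and Assumption 2.2 holds. For large $k$ and $x\in U$, any $y\notin X$ with $\|y-x\|\le\lambda_k$ then has $E(y)\ge E(x)$. So $L_k(x)$ can only increase if its integral is extended to the whole Euclidean ball. Moreover, the integral defining $\Gamma_kE(x)$ includes all the points of that ball at which $E(y)<E(x)$. Taylor's formula now shows that, on $U$ and for large $k$,

$$L_k\le C\gamma_k,\qquad\Gamma_kE\ge\gamma_k\big(c\|\nabla E\|^2-C\lambda_k\big).\tag{4.1}$$

The next Lemma adapts the forward-backward martingale decomposition of Lyons and Zheng (1988). We use the inequality of Freedman (1975): if a martingale starts at 0, has increments bounded by $B$, and the sum of its conditional variances is at most $v$, then its absolute value reaches $s$ with probability at most $2\exp\big(-s^2/(2v+2Bs)\big)$.

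**Lemma 4.2** *Let $U$ be admissible, let $\phi$ be Lipschitz and let $0<\varepsilon\le1$. There is an $m_0$ such that, whenever $m_0\le m<N$ and $T\ge\max(1,t_N-t_m)$,*

$$\mathcal P\Big\{X_m,\dots,X_{N-1}\in U,\ \max_{m\le n\le N}|W_{m,n}(\phi)|\ge\varepsilon T\Big\}\le Cm\exp\Big(-\frac{c\,\varepsilon^2T}{\omega(\lambda_m)}\Big).$$

**Proof:** Put $b_k=P_k\phi-\phi$ and $b_k^*=P_k^*\phi-\phi$. These functions, as well as $c_k^*-c_k$, are $O(\lambda_k^{d+1})$. In the difference $q^*-q$ the function $D$ cancels, and so

$$b_k^*-b_k=2\Gamma_k\phi+O(\lambda_k^{2d+2}).$$

Since the balls are nested, we also have $|b_{k-1}^*-b_k^*|\le C(\lambda_{k-1}^d-\lambda_k^d)$. Define

$$M_n=\sum_{k=m}^{n-1}\big(\phi(X_{k+1})-\phi(X_k)-b_k(X_k)\big),\qquad M_n^*=\sum_{k=n}^{N-1}\big(\phi(X_k)-\phi(X_{k+1})-b_k^*(X_{k+1})\big).$$

The sums of $b_k^*(X_{k+1})$ and of $b_k^*(X_k)$ over $m\le k<n$ differ by $O(\lambda_m^d)$. Hence, on every orbit,

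$$2W_{m,n}(\phi)=M_n-M_m^*+M_n^*+O(\lambda_m^dT).$$

For large $m$, the event in the Lemma therefore implies that $\max_n|M_n|$ or $\max_n|M_n^*|$ is at least $\varepsilon T/2$.

The sequence $(M_n)$ is a martingale under $\mathcal P_m$. The sequence $(M_n^*)$, read from $N$ down to $m$, is a martingale under $\mathcal P_N^*$. Their increments are bounded by $C\lambda_m\le C\omega(\lambda_m)$. Since $q,q^*\le D$, the sums of their conditional variances are at most $C\omega(\lambda_m)T$. By Freedman's inequality, each maximum reaches $\varepsilon T/2$ with probability at most $2\exp(-c\varepsilon^2T/\omega(\lambda_m))$ under its own law.

By Lemma 4.1 and 4.1, passing to $\mathcal P$ costs a factor of at most $Cme^{CT}$ on the orbits which stay in $U$. Since $\omega(\lambda_m)\to0$, the factor $e^{CT}$ is absorbed for large $m$. ■

**Proof of Theorem 2.1.a:** Suppose that $\nabla E(z)\ne0$. By 4.1 there are a closed ball $U$ about $z$ and $0<\varepsilon\le1$ such that $\Gamma_kE\ge2\varepsilon\gamma_k$ on $U$ for large $k$. Fix a large $m$, and put $T=t_N-t_m$. If the orbit stays in $U$ from time $m$ on, then $W_{m,N}(E)\ge2\varepsilon T-1\ge\varepsilon T$ for large $N$. Letting $N\to\infty$ in Lemma 4.2, we see that this has probability 0. Taking the union over $m$ gives $\mathcal P\{X_n\to z\}=0$.

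Suppose now that $\Delta E\le0$ in a neighborhood of $z$. By the mean value inequality for superharmonic functions, $L_k\le0$ on some closed ball $U$ about $z$, for all large $k$. Under $\mathcal P_N^*$ the state $X_N$ has distribution $\mu$. Hence Lemma 4.1 shows that for large $m$, all $N>m$ and all $s>0$,

$$\mathcal P\{X_m,\dots,X_{N-1}\in U,\ X_N\in B_s(z)\}\le Cm\,\mu(B_s(z)).$$

Let $N\to\infty$ and then $s\to0$. By Fatou's lemma, the orbits which stay in $U$ from time $m$ on and converge to $z$ have probability 0. Again, $\mathcal P\{X_n\to z\}=0$. ■

**Proof of Theorem 2.2:** Let $N(m)$ be the largest $N$ with $t_N-t_m\le2$. For large $m$ we have $t_{N(m)}-t_m\ge1$. Apply Lemma 4.2 with $U=X$ and $T=2$, taking for $\phi$ the function $E$ and each coordinate function. Since $\omega(\lambda_m)\log m\to0$, the bounds are summable in $m$ for every $\varepsilon$. By the Borel-Cantelli lemma, almost surely

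$$\max_{m\le n\le N(m)}|W_{m,n}(\phi)|\to0$$

for all these functions. Fix an orbit with this property.

The quantity $W_{m,n}$ is additive over adjacent time intervals. We use 4.1 for $\phi=E$, and the bound $|\Gamma_k\phi|\le C\gamma_k(\|\nabla E\|+\lambda_k)$ for the coordinates. It follows that there is a sequence $\varepsilon_m\to0$ such that, for large $m$ and all $n>m$,

$$E(X_n)-E(X_m)\le-c\sum_{k=m}^{n-1}\gamma_k\|\nabla E(X_k)\|^2+\varepsilon_m(1+t_n-t_m),\tag{4.2}$$

$$\|X_n-X_m\|\le C\sum_{k=m}^{n-1}\gamma_k\|\nabla E(X_k)\|+\varepsilon_m(1+t_n-t_m).\tag{4.3}$$

We claim that $E(X_n)$ converges. If not, choose a closed interval $I$ of positive length, strictly between its lower and upper limits, which contains no critical value. As the steps tend to 0, there are arbitrarily large $m<n$ such that $E(X_k)\in I$ for $m\le k\le n$ and $E(X_n)-E(X_m)\ge|I|/2$. But $\|\nabla E\|$ is bounded away from 0 on $X\cap E^{-1}(I)$, so 4.2 gives $E(X_n)-E(X_m)\le\varepsilon_m$ for large $m$. This is a contradiction.

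Now 4.2 implies that

$$\sum_{k=m}^{N(m)-1}\gamma_k\|\nabla E(X_k)\|^2\to0.$$

By 4.3 and the Cauchy-Schwarz inequality, $\max_{m\le n\le N(m)}\|X_n-X_m\|\to0$. The weights $\gamma_k$ in the last sum add up to at least 1, and hence $\nabla E(X_m)\to0$. The critical points are finite in number and the steps tend to 0, so the orbit converges to one of them. Those with a negative Laplacian are excluded by Theorem 2.1.a. ■

**Proof of Theorem 2.3:** Let $u_1,\dots,u_J$ be an $\varepsilon/4$-net of the unit sphere, and set $\Sigma_i=u_iu_i^T+\frac\varepsilon{2d}I$.

The bound $Cm$ on the density of $X_m$ does not depend on the shape of the steps. Within a block $2^j\le m<N\le2^{j+1}$, the steps are nested dilates of one of finitely many centered ellipsoids. Thus the proofs of Lemma 4.1, of 4.1 and of Lemma 4.2 apply within each block, with $\omega(C\lambda_m)$ in place of $\omega(\lambda_m)$. The duration of the $j$-th block satisfies

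$$T_j:=t_{2^{j+1}}-t_{2^j}\ge c\,2^{j(1-\alpha(d+2))}.$$

For large $m$, an interval $[m,n]$ therefore splits into at most $C(1+t_n-t_m)$ intervals, each contained in a block and of duration at most 2. Hence 4.2 and 4.3 remain valid, and the orbit converges almost surely to a critical point.

Let $z$ be a critical point with $\operatorname{tr}(\Sigma_iH(z))<0$ for some $i$. In the blocks which use $\Sigma_i$, Taylor's formula gives

$$L_k(x)=\gamma_k\big(\kappa_i'\operatorname{tr}(\Sigma_iH(x))+o(1)\big)$$

uniformly near $z$, with $\kappa_i'>0$. So $L_k\le-c\gamma_k$ on some ball $U$ about $z$, for all large $k$ in these blocks. By Lemma 4.1, the probability of spending the whole of such a block in $U$ is at most $C2^je^{-cT_j}$, which tends to 0. Hence $z$ is almost surely not the limit.

At the limit $z$, then, $\langle H(z)u_i,u_i\rangle\ge-\frac\varepsilon{2d}\operatorname{tr}H(z)\ge-\frac\varepsilon2\|H(z)\|$ for every $i$. By the choice of the net, $\langle H(z)u,u\rangle\ge-\varepsilon\|H(z)\|$ for every unit vector $u$. ■

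# 5 Discussion

Theorem 3.1 of Mendelson (2001) treats the case $C_x=[0,f(x)]$, with a unique critical point and $(\lambda_n)\in\ell_{d+3}\setminus\ell_{d+2}$. For $p>0$ it gives convergence in probability. There $D(x,y)=|E(x)-E(y)|$, so 2.3 holds. For monotone steps and under our boundary condition, Theorem 2.2 removes the nesting, allows any $\ell_s$ in place of $\ell_{d+3}$, and gives almost sure convergence for all $p<1/2$. Mendelson also showed, in his Example 5.2, that a real-valued error function can drive the student to a maximum of $E$. That example rests on the difference between the number of mistakes and their size, which is absent in the 0-1 case.

Andrieu, Chopin, Fincato and Gerber (2025) prove convergence results for noisy, discontinuous losses. Their schemes are stochastic gradient steps for a smoothed objective, so the mean step is a gradient at every state. Process 2.1 lacks this property. Lemma 4.2 shows that the gradient nevertheless governs the motion along the orbits. Such an estimate does not decide what happens in a shrinking neighborhood of a saddle. In Section 3 the mean step has an additional term proportional to $\gamma_n\lambda_n\nabla\sigma$, which dominates the gradient in the layers, and the avoidance theorems mentioned in the Introduction do not apply.

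Attraction to nonminimal points is known for other algorithms. Ziyin, Li, Galanti and Ueda (2023) find it for stochastic gradient descent with a constant learning rate which is not too small. Li and Hu (2026) find it for a subgradient method on a specially constructed nonsmooth objective. In Theorem 2.1 the steps tend to 0, the objective is an arbitrary $C^2$ function, and there is a matching obstruction.

The closest earlier result to our criterion is that of Arnold, Crauel and Wihstutz (1983): a linear system can be stabilized by zero-mean parameter noise if and only if its trace is negative. The idea that fast mixing on spheres replaces a matrix by its normalized trace comes from their work. Their noise is a random rotation, with no radial component. Such noise is not available here, because the symmetric part of $q$ satisfies the triangle inequality. In fact, the individual steps in our example are isotropic to leading order.

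The anisotropy is created instead by the layers, which conduct with the arithmetic mean of $\sigma$ along them and with its harmonic mean across them. This fact, and the use of a corrector such as $\Psi$, are classical in homogenization (Bensoussan, Lions and Papanicolaou (1978)). The spirals in Lemma 3.1 are modeled on those of Nash (1954).

We end this section by showing that 2.3 is sharp. In particular, the almost sure convergence which Mendelson proved for $p=0$ does not extend to all 0-1 error functions which satisfy Assumption 2.1.

**Example 5.1** *There is a 0-1 error function on $X=[-1,1]$ with $E(x)=(1+x^2)/4$ and $\omega(r)=O(1/\log(1/r))$, such that $\mathcal P\{X_n\to0\}=0$ for every $p<1/2$ and every power schedule.*

The input is a pair $(k,u)$ of independent variables, with $u$ uniform on $[0,1]$. With probability $1/2$ we have $k=0$, and then $x$ errs if $u<x^2/2$. Each $k\ge1$ has probability $1/(2k(k+1))$, and then $x$ errs if the fractional part of $2^kx+u$ is less than $1/2$. The global error is as stated, and

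$$D(x,x+h)=|E(x+h)-E(x)|+\psi(h),\qquad\psi(h)=\sum_{k\ge1}\frac{\operatorname{dist}(2^kh,\mathbb Z)}{k(k+1)}.$$

Splitting the sum at $2^k=|h|^{-1/2}$ gives $\psi(h)\le C/\log(1/|h|)$ for small $h$. The terms with $2^k\lambda\ge2$ give

$$\int_{-\lambda}^\lambda\psi(h)h^2\,dh\ge\frac{c\lambda^3}{\log(1/\lambda)}.$$

Fix a small $b>0$, let $M$ be large, and suppose that $M\le n\le2M$ and $|x|\le b$. Then $\log(1/\lambda_n)\le\log M$. Also, $0\le q(x,x+h)-\frac12\psi(h)\le b|h|$ for $|h|\le\lambda_n$. Since $\psi$ is even and $\cosh s-1\ge s^2/2$,

$$\int_{-\lambda_n}^{\lambda_n}q(x,x+h)(M^h-1)\,dh\ge(c-Cb)\,\gamma_n\log M.$$

Hence there is a $c_0>0$, independent of the small number $b$, such that $M^{X_n-c_0t_n}$ is a submartingale on $[M,2M]$ until the orbit leaves $[-b,b]$.

Consider a subinterval of $[M,2M]$ of duration at least 1, at the start of which the orbit is at a given point of $[-b,b]$. Let $\pi_0$ be the probability that it leaves $[-b,b]$ during this subinterval. Optional stopping gives $M^{-b}\le M^{2b}(\pi_0+M^{-c_0})$. Choose $b$ with $3b<\min(c_0,1-3\alpha)$. Then $\pi_0\ge\frac12M^{-3b}$ for large $M$.

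The interval $[M,2M]$ contains at least $cM^{1-3\alpha}$ consecutive subintervals of this kind. By the Markov property, the probability of staying in $[-b,b]$ throughout $[M,2M]$ is at most $\exp(-cM^{1-3\alpha-3b})$, which tends to 0. Thus, almost surely, $|X_n|>b$ infinitely often. ■

# 6 Concluding remarks

Theorem 2.1 does not decide the case in which $\Delta E(z)=0$ while $\Delta E$ takes positive values arbitrarily close to $z$. Its second part also leaves out the extreme schedule $\lambda_n=n^{-1/(d+2)}$, for which the layers may shrink faster than the orbit can follow them.

By 3.9, an orbit which enters the trap late is very likely to remain in it. We have no useful lower bound on the probability of entering, and it may be very small. The weights in our construction are $C^{1,\beta}$ for a prescribed $\beta<1$, and we make no claim that a trap exists with $C^2$ weights.

Finally, Example 5.1 concerns almost sure convergence only. We do not know whether, for a unique critical point, Assumptions 2.1 and 2.2 alone imply convergence in probability.
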